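# A Short Proof of Posterior Consistency for Quantile Regression with a Random B-spline Series Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the posterior consistency theorem of Das and Ghosal for simultaneous linear quantile regression under a random B-spline series prior, and give a short elementary proof. On the quantile scale of a candidate model, the likelihood ratio is an explicit continuous function of the candidate and its derivative. This gives the Kullback–Leibler property, together with a lower bound on the marginal likelihood that holds for every sample. By Hoeffding's inequality, the posterior then learns the probability of each rectangle, and finitely many rectangles locate all the quantile lines. The resulting convergence is uniform over the support of the predictor, whereas the original statement averages over it.

## 1 Introduction

A predictor may act differently on the tails of a response than on its center. Quantile regression (Koenker and Bassett, 1978) describes such effects, and fitting all levels together produces a likelihood suitable for Bayesian inference. Tokdar and Kadane (2012) parametrized non-crossing quantile lines by two monotone curves. Das and Ghosal (2017) gave these curves a random B-spline series prior. The main theoretical result of their paper, in its Section 4, is that the posterior is consistent.

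The difficulty in results of this kind is that the prior describes the quantile function, while the likelihood involves its inverse. Hjort and Walker (2009, Proposition 3.1) treated the case without a predictor. They wrote the Kullback–Leibler divergence on the true quantile scale, split it into two terms, and imposed a condition on the behavior of the quantile density under reparametrization. Rodrigues, Dortet-Bernadet and Fan (2019) extended that result to regression with quantile pyramids. Yang and Tokdar (2017) obtained the Kullback–Leibler property for a Gaussian process prior under tail conditions, and deduced weak consistency from the theorem of Schwartz (1965). These papers allow densities that are not bounded below, a case outside the theorem considered here.

Passing from weak consistency to conditional quantiles requires a further argument. For a dependent Dirichlet process prior, Bhattacharya and Ghosal (2021) averaged the conditional distribution over small windows of the predictor and proved consistency of the smoothed quantiles.

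The only earlier argument we know for the spline prior is that of Das and Ghosal. It combines the Hjort–Walker decomposition with spline approximation theory, the portmanteau theorem, Pólya's theorem and Schwartz's theorem. It then reaches the quantile function through a conditional variant of Pólya's theorem, which needs repair (see the end of Section 4.3).

The proof below invokes none of these results. We evaluate the likelihood ratio at the quantiles of the *candidate*, where no inverse function appears. The ratio can then be bounded uniformly, so there is no divergence to decompose and the denominator in Bayes' formula needs no limit theorem. Apart from basic calculus and measure theory, we use only Hoeffding's inequality and the B-spline identities stated in Section 3.

## 2 Model Assumptions

Let $\mathcal Q$ be the class of functions
$$
Q(\tau|x)=x\,\xi_1(\tau)+(1-x)\,\xi_2(\tau),\qquad \tau,x\in[0,1], \tag{1}
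$$
where $\xi_1$ and $\xi_2$ map $[0,1]$ onto itself and have continuous positive derivatives. Put $q=\partial Q/\partial\tau$. The conditional distribution function $F(\cdot|x)$ is the inverse of $Q(\cdot|x)$, and $f(\cdot|x)$ denotes its density. Thus
$$
F(Q(\tau|x)|x)=\tau,\qquad f(Q(\tau|x)|x)\,q(\tau|x)=1. \tag{2}
$$
Since $|\xi_1-\xi_2|\le 1$, every quantile line satisfies
$$
|Q(\tau|x)-Q(\tau|x')|\le |x-x'|. \tag{3}
$$

The predictor has an arbitrary distribution $G$ on $[0,1]$, with support $S$. We write $P_Q$ for the joint law $f(y|x)\,dy\,dG(x)$, and $P_Q\psi$ for the integral of $\psi$ under it.

The pairs $(X_i,Y_i)$ are independent with common law $P_0=f_0(y|x)\,dy\,dG(x)$. As in Das and Ghosal (2017), we assume that

- the true conditional density $f_0$ is positive and continuous on $[0,1]^2$;
- the true conditional quantile function $Q_0(\tau|x)$ is affine in $x$ for each $\tau$.

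Each true distribution function $F_0(\cdot|x)$ has a continuous positive derivative, and hence so does its inverse $Q_0(\cdot|x)$. Therefore $Q_0\in\mathcal Q$, with curves $Q_0(\cdot|1)$ and $Q_0(\cdot|0)$. Their derivatives $g_1=q_0(\cdot|1)$ and $g_2=q_0(\cdot|0)$ are continuous and positive, and each has integral one.

Das and Ghosal also state a regularity condition (A) on $q_0$ and an equicontinuity condition on $F_0$. We shall not need to invoke either.

## 3 Spline Prior

Fix a degree $m\ge2$. Let $B_{1,m},\dots,B_{k+m,m}$ be the B-splines of degree $m$ with knots $0,1/k,\dots,1$, the end knots being repeated as usual.

The prior $\Pi$ first draws $k$ from a distribution giving positive mass to arbitrarily large integers. Given $k$, it sets
$$
\xi_1=\sum_{j=1}^{k+m}\theta_jB_{j,m},\qquad 0=\theta_1<\dots<\theta_{k+m}=1,
$$
where the vector of spacings $\gamma_j=\theta_{j+1}-\theta_j$ is uniform on the unit simplex. Given $k$, the curve $\xi_2$ is an independent copy of $\xi_1$.

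We use the following standard facts (de Boor, 2001, Chapters IX and X). The functions $b_j=B_{j,m-1}$, $1\le j\le k+m-1$, are continuous and nonnegative, and they sum to one. Each is supported on an interval of length at most $m/k$. Moreover, $\xi_1(0)=0$, $\xi_1(1)=1$, and
$$
\xi_1'=\sum_{j=1}^{k+m-1}\frac{\gamma_j}{w_j}\,b_j,\qquad w_j=\int_0^1b_j(\tau)\,d\tau>0. \tag{4}
$$
In particular, $\Pi$ is concentrated on $\mathcal Q$. (The proof below also covers $m=1$ if derivatives at the knots are taken from one side.)

The posterior distribution is
$$
\Pi_n(D)=\frac{\int_D R_n(Q)\,d\Pi(Q)}{\int R_n(Q)\,d\Pi(Q)},
\qquad R_n(Q)=\prod_{i=1}^n\frac{f(Y_i|X_i)}{f_0(Y_i|X_i)}. \tag{5}
$$

## 4 Large-sample Properties

**Theorem.** *Under the assumptions of Sections 2 and 3, the following hold for every $\epsilon>0$. The limits are almost sure under the true distribution.*

*(a) The prior has the Kullback–Leibler property:*
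$$
\Pi\Big(\iint f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,dy\,dG(x)<\epsilon\Big)>0.
$$

*(b) For every bounded Borel function $\psi$ on $[0,1]^2$,*
$$
\Pi_n\big(|P_Q\psi-P_0\psi|<\epsilon\big)\to1.
$$

*(c) The posterior is uniformly consistent for the conditional quantile and distribution functions:*
$$
\Pi_n\Big(\sup_{\tau\in[0,1],\,x\in S}|Q(\tau|x)-Q_0(\tau|x)|<\epsilon\Big)\to1,
$$
$$
\Pi_n\Big(\sup_{y\in[0,1],\,x\in S}|F(y|x)-F_0(y|x)|<\epsilon\Big)\to1.
$$

Das and Ghosal state (a), part (b) for continuous $\psi$, and part (c) for the distances $\sup_\tau\int|Q-Q_0|\,dG$ and $\int\sup_y|F-F_0|\,dG$. These distances are at most the suprema in (c), so the theorem contains all their conclusions.

### 4.1 Kullback–Leibler Property

We show that for every $\eta>0$,
$$
\Pi(U_\eta)>0,\qquad\text{where } U_\eta=\{Q:\ f_0\le e^\eta f\ \text{ on }[0,1]^2\}. \tag{6}
$$
Taking $\eta<\epsilon$ then gives (a).

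Given $Q$ and $x$, every $y\in[0,1]$ equals $Q(\tau|x)$ for some $\tau$. At this point, (2) gives
$$
\frac{f_0(y|x)}{f(y|x)}=q(\tau|x)\,f_0(Q(\tau|x)|x). \tag{7}
$$
The function $(x,y,s)\mapsto sf_0(y|x)$ is uniformly continuous on $[0,1]^2\times[0,1+\max q_0]$. By (2), it equals one at every point $(x,Q_0(\tau|x),q_0(\tau|x))$. Hence there is $\rho\in(0,1)$ such that $Q\in U_\eta$ whenever $|q-q_0|\le\rho$ and $|Q-Q_0|\le\rho$ everywhere. The second bound follows from the first by integration in $\tau$. By (1), it therefore suffices to show that the event
$$
\sup_\tau|\xi_l'(\tau)-g_l(\tau)|\le\rho,\qquad l=1,2, \tag{8}
$$
has positive prior probability.

Fix $k$ of positive prior mass, so large that $g_1$ and $g_2$ vary by at most $\rho/2$ on intervals of length at most $m/k$. The numbers
$$
\gamma_j^*=\int_0^1g_1(\tau)\,b_j(\tau)\,d\tau
$$
are positive and sum to one. So, given $k$, there is positive probability that $|\gamma_j-\gamma_j^*|\le\rho w_j/2$ for all $j$.

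Now $\gamma_j^*/w_j$ is a weighted average of $g_1$ over the support of $b_j$. It is thus within $\rho/2$ of $g_1(\tau)$ whenever $b_j(\tau)>0$. On the event just described, (4) yields
$$
|\xi_1'(\tau)-g_1(\tau)|\le\sum_j\Big|\frac{\gamma_j}{w_j}-g_1(\tau)\Big|\,b_j(\tau)\le\rho .
$$
The same argument applies to $\xi_2$, which is independent of $\xi_1$ given $k$. So (8) has positive probability, which proves (6) and (a).

The right side of (7) is a comparison density in the sense of Parzen (2004), and Hjort and Walker (2009) use the same change of variable inside one term of their decomposition. The coefficients $\gamma_j^*$ are the spline analogue of those of the Bernstein–Durrmeyer operator (Derriennic, 1981).

### 4.2 Weak Consistency

This step is the testing argument of Schwartz (1965), which (6) reduces to a few lines. We use the inequality of Hoeffding (1963): the average of $n$ independent $[0,1]$-valued variables differs from its expectation by at least $t$ with probability at most $2e^{-2nt^2}$.

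After an affine rescaling, we may assume $0\le\psi\le1$. Put $\eta=\epsilon^2/4$, and define
$$
D=\{Q:|P_Q\psi-P_0\psi|\ge\epsilon\},\qquad
A_n=\Big\{\Big|\frac1n\sum_{i=1}^n\psi(X_i,Y_i)-P_0\psi\Big|<\frac\epsilon2\Big\}.
$$
Hoeffding's inequality with $t=\epsilon/2$ gives $P_0^n(A_n^c)\le2e^{-2n\eta}$, and also $P_Q^n(A_n)\le2e^{-2n\eta}$ for each $Q\in D$.

On $U_\eta$ we have $R_n\ge e^{-n\eta}$. The denominator in (5) is therefore at least $e^{-n\eta}\,\Pi(U_\eta)$ for every sample. Since $R_n(Q)=dP_Q^n/dP_0^n$, Tonelli's theorem gives
$$
E_0\,\Pi_n(D)\le P_0^n(A_n^c)+\frac{e^{n\eta}}{\Pi(U_\eta)}\int_DP_Q^n(A_n)\,d\Pi(Q)\le\frac{4e^{-n\eta}}{\Pi(U_\eta)},
$$
where $E_0$ is expectation under the true distribution. Thus $\sum_n\Pi_n(D)$ has finite expectation, and $\Pi_n(D)\to0$ almost surely. This proves (b).

### 4.3 Consistency of the Quantile Function

The idea is that two quantile lines which are far apart have a whole grid square between them, and (b) rules this out. The grid is in the spirit of the usual proof of the Glivenko–Cantelli theorem, and its columns play the role of the windows of Bhattacharya and Ghosal (2021).

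Choose an integer $N>4/\epsilon$ and put $h=1/N$. Let $\mathcal I$ consist of those intervals $I=[(i-1)h,ih]$, $1\le i\le N$, for which $G(I)>0$. Their union is closed and has $G$-probability one, so it contains $S$. Write
$$
H(I,y)=P_Q(I\times[0,y])=\int_IF(y|x)\,dG(x),
$$
and define $H_0$ likewise from $P_0$.

Since $f_0>0$, we have $H_0(I,y)<H_0(I,y+h)$ for $I\in\mathcal I$ and $y\in\{0,h,\dots,1-h\}$. Apply (b) to the indicators of the finitely many rectangles involved, with tolerance equal to the smallest of these gaps. Almost surely, the posterior probability tends to one that
$$
H_0(I,y)<H(I,y+h)\quad\text{and}\quad H(I,y)<H_0(I,y+h)\qquad\text{for all such }I,y. \tag{9}
$$

Let $Q$ satisfy (9). Suppose that $Q(\tau|x_0)\ge Q_0(\tau|x_0)+4h$ for some $\tau$ and some $x_0\in I\in\mathcal I$. The interval
$$
[\,Q_0(\tau|x_0)+h,\ Q(\tau|x_0)-h\,]\subset[0,1]
$$
has length at least $2h$, so it contains consecutive grid points $y$ and $y+h$. By (3),
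$$
Q_0(\tau|x)\le y<y+h\le Q(\tau|x)\qquad\text{for all }x\in I.
$$
Hence $F(y+h|x)\le\tau\le F_0(y|x)$ on $I$. Integrating gives $H(I,y+h)\le H_0(I,y)$, contrary to (9).

Condition (9) is symmetric in $Q$ and $Q_0$, so the same argument excludes $Q_0(\tau|x_0)\ge Q(\tau|x_0)+4h$. Thus $|Q-Q_0|\le4h<\epsilon$ on $[0,1]\times S$, which proves the first limit in (c).

For the second limit, write $y=Q(\tau|x)$. By (2),
$$
|F(y|x)-F_0(y|x)|=\big|F_0(Q_0(\tau|x)|x)-F_0(Q(\tau|x)|x)\big|\le(\max f_0)\,|Q(\tau|x)-Q_0(\tau|x)|.
$$
So the second limit follows from the first, and the theorem is proved. $\square$

**Remark.** The arXiv text of Das and Ghosal infers $\int\sup_y|F_n-F_0|\,dG\to0$ from pointwise convergence of the marginals $\int F_n(y|x)\,dG(x)$. That implication fails as written. Take $G$ uniform, $g_1\ne g_2$, and $F_n(y|x)=F_0(y|1-x)$ for all $n$. The marginals equal the true one, yet the conditional distributions differ at every $x\ne1/2$. The columns $I$ retain the information about $x$ that the marginals lose.

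## 5 Conclusion

We have derived the consistency theorem of Das and Ghosal from the identity (7), one application of Hoeffding's bound to Bayes' formula, and a finite grid. The convergence holds almost surely and uniformly on $[0,1]\times S$, with no condition on $G$.

If $S$ contains two points $a<b$, then an affine function bounded in absolute value by $\epsilon$ on $S$ has slope and intercept at most $2\epsilon/(b-a)$ in absolute value. Hence, unless the predictor is constant, the posterior is also consistent for the slope and intercept functions, uniformly in $\tau$.

Splines enter only in showing that (8) has positive probability. The theorem therefore holds for any prior on $\mathcal Q$ with that property for every $\rho>0$.
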